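# Diffusion Models as Bayes Classifiers for Clustered Data: A Square-Root Law in the Intrinsic Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The class-conditional scores of a diffusion model determine the Bayes classifier, but diffusion classifiers spend many network evaluations on each test point. We determine how many are needed. The data are an arbitrary mixture of $K$ classes in $\mathbb R^D$, each of intrinsic dimension at most $M$, and each learned score has polynomially small $L^2$ error on its own class only. We prove two results. First, $\widetilde O(K\sqrt M)$ evaluations recover the posterior class probabilities, with no dependence on $D$ and no assumption of smoothness, Gaussianity or separation. This rests on a structural bound: until one of two classes is ruled out, the total curvature of their log-odds along the denoising process is $\widetilde O(M^{1/4})$. Second, every algorithm needs $\widetilde\Omega(K\sqrt M)$ evaluations, even when the Bayes risk is close to zero. If the queries are chosen in advance, as in the standard diffusion classifier, the complexity is instead $\widetilde\Theta(KM)$.

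## 1. Introduction

Diffusion models (Ho et al., 2020; Song et al., 2021) learn to denoise data at every noise level. On clustered data, denoising also decides which cluster a sample comes from (Biroli et al., 2024). Iguchi and Fearnhead (2026) study this decision through the posterior class probabilities. For well-separated, approximately low-rank Gaussian clusters, they locate the noise level at which these probabilities concentrate. They deduce a sampling guarantee that is linear in the largest intrinsic dimension of a cluster.

The same probabilities are used in practice. A *diffusion classifier* noises a test point many times, denoises it under each class, and selects the class with the smallest error (Li et al., 2023; Clark and Jaini, 2023). It needs no further training, but it can take hundreds of network evaluations per class.

For sampling, the number of evaluations is now well understood. Bounds linear in the ambient dimension (Benton et al., 2024) were refined to the intrinsic dimension (Li and Yan, 2024; Potaptchik et al., 2025; Chen et al., 2026). Xun and Price (2026) proved a square-root lower bound, which two recent preprints match for sufficiently accurate scores (arXiv:2612.27482; arXiv:2612.31494).

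These results do not settle the cost of classification. A sampler does not return likelihoods, and the reduction from density estimation to score estimation of Chewi et al. (2025) has cost polynomial in $D$. A classifier must also evaluate scores on data from other classes, where training gives no guarantee. Conversely, the lower bound of Xun and Price rests on the difficulty of finding a data point, whereas a classifier is given one.

### 1.1. Our Contributions

We consider arbitrary classes of intrinsic dimension at most $M$.

- We show that, while two classes are both plausible, the Frobenius norm of the normalised Hessian of their log-odds integrates to $\widetilde O(M^{1/4})$ over the denoising process (Proposition 1).
- We give an algorithm that computes the posterior class probabilities with $\widetilde O(K\sqrt M)$ evaluations in $O(\log K)$ parallel rounds (Theorem 1).
- We prove a matching lower bound for all algorithms. We also show that non-adaptive algorithms need $\widetilde\Omega(KM)$ evaluations, which is again tight (Theorem 2 and Proposition 2).

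To our knowledge, these are the first matching bounds for classification from scores. We use several existing ideas. Likelihood evaluation with the trace estimator of Hutchinson (1990) appears in Song et al. (2021). Choosing a schedule of square-root length from the convexity of a log-partition function is due to Štefankovič et al. (2009). Chen et al. (2026) also use Gaussian rotations to keep queries in distribution. Random codebooks of hidden size, with an oracle that hides information at atypical points, come from Xun and Price (2026). The new ingredients are the curvature bound and a coupled code for which any typical query exposes only a few features of any one data point.

Section 2 sets up the problem and Section 3 states the results. Sections 4 and 5 prove the two theorems, and Section 6 concludes. Auxiliary proofs are in the Appendix.

*Notation.* We write $|\cdot|$, $\|\cdot\|_2$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $\phi_t$ for the density of $\mathcal N(0,tI_D)$. The Hellinger distance is given by $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$. Constants $c,C>0$ are universal and may change between lines. Tildes hide logarithmic factors. We often use the Hanson–Wright inequality: for symmetric $P$ and standard Gaussian $z$,
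$$\mathbb P\big(|z^\top Pz-\operatorname{tr}P|>2\|P\|_F\sqrt x+2\|P\|_2\,x\big)\le 2e^{-x}.\tag{1}$$

## 2. Setup

### 2.1. Class-Conditional Score-Based Models

Let the label $J\in[K]$ have a known law $\pi$, where $K\ge2$, and let $X\sim\mu_J$. Write $\mathbb P_k$ and $\mathbb E_k$ for conditioning on $J=k$. The noising process is $Y_t=X+B_t$, with $B$ a Brownian motion. It has signal-to-noise ratio $1/t$, and the usual Ornstein–Uhlenbeck process is a rescaling of it.

Let $p_t^{[k]}$ be the density of $Y_t$ under $\mathbb P_k$. The class denoiser and its Jacobian are
$$m_k(t,y)=\mathbb E_k[X\mid Y_t=y]=y+t\nabla\log p_t^{[k]}(y),\qquad A_k(t,y)=t^{-1}\operatorname{Cov}_k[X\mid Y_t=y].$$
Evaluating a score is therefore the same as evaluating a denoiser.

### 2.2. The Classification Problem and Our Analytic Framework

Fix an early-stopping noise level $\sigma>0$. An algorithm receives $X$ and forms $Y=X+\sigma\xi_0$, with $\xi_0$ standard Gaussian. Its target is the vector of posterior weights
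$$W^{[k]}=\frac{\pi_kp^{[k]}_{\sigma^2}(Y)}{\sum_l\pi_lp^{[l]}_{\sigma^2}(Y)},\qquad k\in[K].$$
A *query* $(k,t,y)$ returns the learned denoiser $\hat m_k(t,y)$. An algorithm is *non-adaptive* if its queries depend only on $X$ and its own randomness.

Let $\mathcal R_\sigma=1-\mathbb E\max_kW^{[k]}$ be the Bayes risk at this noise level. An estimate with $\mathbb E\|\hat W-W\|_1\le\delta$ gives a label with error at most $\mathcal R_\sigma+2\sqrt\delta$: add independent $\mathrm{Unif}[0,\sqrt\delta]$ variables to the coordinates and take the largest. Applied to $W$, this rule loses at most $\sqrt\delta$. Changing one coordinate at a time shows that replacing $W$ by $\hat W$ alters the label with probability at most $\sqrt\delta$.

**Assumption 1** (Intrinsic Dimension). There are known $M\ge1$ and $R$ such that, for every $k$, $\mathbb E_k|X|^2\le R^2$ and
$$\mathbb E_k\big[\kappa_k(X)^{-1/2}\big]\le e^M,\qquad\text{where }\kappa_k(x)=\int e^{-|x-x'|^2/\sigma^2}\mu_k(dx').$$

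**Assumption 2** (Score Accuracy). For every $k$ and $t>0$,
$$t^{-1}\,\mathbb E_k|\hat m_k(t,Y_t)-m_k(t,Y_t)|^2\le\varepsilon^2.$$

Assumption 1 covers the usual notions of dimension. If $N$ balls of radius $r$ cover the support of a class, one can take $M=1+\frac12\log N+2r^2/\sigma^2$. For a Gaussian class with eigenvalues $\lambda_i$, direct integration allows $M=1+\frac34\sum_i\log(1+2\lambda_i/\sigma^2)$. This includes the approximately low-rank clusters of Iguchi and Fearnhead (2026).

Assumption 2 is the quantity that class-conditional training controls. It places essentially no constraint on $\hat m_k$ where class $k$ has negligible mass.

## 3. The Cost of Bayesian Classification

### 3.1. Overview

The evidence for a class may arrive in short bursts, at noise levels that depend on the test point. Once a class has been ruled out, its learned denoiser may imitate that of the true class. A classifier must therefore observe the bursts themselves. Table 1 gives the resulting costs.

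**Table 1.** Score evaluations needed at constant accuracy.

| | Non-adaptive | Adaptive |
|---|---|---|
| Upper bound | $\widetilde O(KM)$, Proposition 2 | $\widetilde O(K\sqrt M)$, Theorem 1 |
| Lower bound | $\widetilde\Omega(KM)$, Theorem 2 | $\widetilde\Omega(K\sqrt M)$, Theorem 2 |

For a target accuracy $\delta\in(0,1)$, set
$$Q=C_*KM(1+R/\sigma)/\delta,\qquad \ell=\log Q,\qquad \Lambda=100\ell.$$
Here $C_*$ is a large universal constant, chosen after all the others.

### 3.2. Total Curvature of the Log-Odds

Take two classes, called 1 and 2, and let $g(t,y)=\log\big(p_t^{[1]}(y)/p_t^{[2]}(y)\big)$. Then $t\nabla^2g=A_1-A_2$. The next lemma says that a large value of this matrix forces further observations to distinguish the two classes.

**Lemma 3.1.** *Let $\nu_1,\nu_2$ be laws on $\mathbb R^D$ with second moment matrices $S_1,S_2$ and with $\int|x|^4d\nu_k\le m_4$. Put $H_j=H(\nu_1*\phi_{2^j},\nu_2*\phi_{2^j})$. For every integer $j_*\ge1$,*
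$$\|S_1-S_2\|_F\le Cj_*\big(1+\|S_1\|_F+\|S_2\|_F\big)^{1/2}\sum_{j=0}^{j_*}2^{j/2}H_j+C2^{-j_*}(1+m_4).$$

Only a limited amount of evidence can accumulate before one class is ruled out. This gives the following bound, in which $A_k$ and $g$ are evaluated at $(t,Y_t)$.

**Proposition 1** (Total Curvature). *Let Assumption 1 hold and let $\mathcal I=[\sigma^2,Q^{210}\sigma^2]$. With $\mathbb P_1$-probability at least $1-Q^{-30}$,*
$$\mathbb E_1\Big[\int_{\mathcal I}\|A_1\|_F\frac{dt}t\,\Big|\,Y_{\sigma^2}\Big]\le\ell^CM^{1/2},\qquad
\mathbb E_1\Big[\int_{\mathcal I}\|A_1-A_2\|_F\mathbf 1_{\{g\le2\Lambda\}}\frac{dt}t\,\Big|\,Y_{\sigma^2}\Big]\le\ell^CM^{1/4}.$$

Both results are proved in Appendix B.

### 3.3. Upper Bounds

A first bound comes from comparing the path likelihoods of the class-conditional samplers, much as in the density estimator of Skreta et al. (2025). The proof, in Appendix C, is a standard KL calculation.

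**Proposition 2.** *Let Assumptions 1 and 2 hold with $\varepsilon\le c\delta/\sqrt\ell$. A non-adaptive algorithm achieves $\mathbb E\|\hat W-W\|_1\le\delta$ with $CKM\ell/\delta^2$ queries.*

Our first main result replaces $M$ by $\sqrt M$.

**Theorem 1** (Square-Root Upper Bound). *Let Assumptions 1 and 2 hold with $\varepsilon\le Q^{-200}$. The algorithm of Section 4 achieves $\mathbb E\|\hat W-W\|_1\le\delta$. On every run it makes at most*
$$K\sqrt M\,\ell^C/\delta^2$$
*queries, in $3(\lceil\log_2K\rceil+1)$ rounds.*

### 3.4. Lower Bounds

**Theorem 2** (Matching Lower Bounds). *Let $D\ge M\ge C$, $K\ge2$ and $\varepsilon\in(0,1/2)$, and suppose that $\ell_0=\log(KM/\varepsilon)\le c\sqrt M$. Take $\pi$ uniform, $R=\sqrt M$ and $\sigma=1/\sqrt M$. Suppose that an algorithm makes at most $N$ queries and misclassifies with probability at most $1/3$ whenever Assumptions 1 and 2 hold and $\mathcal R_\sigma\le0.01$. Then:*

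*(i) $N\ge cK\sqrt M/\ell_0^3$;*

*(ii) if the algorithm is non-adaptive, $N\ge cKM/\ell_0$.*

The score accuracy enters only through its logarithm. The lower bounds therefore apply at the accuracy required by Theorem 1.

### 3.5. Overview of the Proofs

For Theorem 1, we integrate the derivative of the log-odds along a smooth noising path. Along this path, the second derivative of a suitably normalised log-likelihood is bounded below by $-\widetilde O(M)$. A pilot run can therefore locate every burst, and $\widetilde O(\sqrt M)$ quadrature nodes suffice. The derivative contains $\operatorname{tr}(A_1-A_2)$, which we estimate by random probes shared between the two classes. The number of probes needed is the square of the total curvature, which is $\widetilde O(\sqrt M)$ by Proposition 1.

For Theorem 2, a data point consists of about $\sqrt M$ codewords, each carrying weak evidence about the label. An accurate oracle needs to reveal the evidence of a codeword only when its posterior probability is close to neither 0 nor 1. We make every two codewords of a data point share one bit. A large group of nearly decoded codewords would then decode one another, so a typical query exposes only $O(\ell_0^2)$ of them.

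## 4. Proof of Theorem 1

Set $\bar M=M+\ell$ and
$$\eta=\delta/10,\quad V=\lceil100\ell\rceil,\quad h=1/\lceil\bar M^{1/2}\rceil,\quad q=\lceil C\ell\rceil,\quad\beta=Q^{-6},\quad\Gamma=\ell^CM^{1/4}.$$

### 4.1. Step 1: A Smooth Noising Path

Draw a fresh standard Gaussian $\xi_1$. For real $v$, define
$$t(v)=\sigma^2\cosh^2v,\qquad \xi(v)=\frac{\xi_0+\xi_1\sinh v}{\cosh v},\qquad\xi^\perp(v)=\frac{\xi_1-\xi_0\sinh v}{\cosh v},$$
and $y(v)=X+\sqrt{t(v)}\,\xi(v)=Y+\sigma\xi_1\sinh v$. For fixed $v$, the vectors $\xi(v)$ and $\xi^\perp(v)$ are independent standard Gaussians. Given $Y$, the point $y(v)$ has the law of the noising process at time $t(v)$.

For $x'\in\mathbb R^D$, put $u=(x'-X)/\sqrt{t(v)}$ and
$$\mathcal E_v=\xi(v)\cdot u-\tfrac12|u|^2,\qquad N_v=|u|^2+|\xi(v)\cdot u|+|\xi^\perp(v)\cdot u|,\qquad F_k(v)=\log\int e^{\mathcal E_v}\mu_k(dx').$$
The class-$k$ posterior at $(t(v),y(v))$ is $e^{\mathcal E_v-F_k(v)}\mu_k$. We write $\langle\cdot\rangle_k$ for its expectation, and $g(v)=F_1(v)-F_2(v)$ for the log-odds on the path. With $d_k=\langle u\rangle_k=(m_k-X)/\sqrt t$, differentiation gives
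$$F_k'(v)=\frac{\xi^\perp\cdot d_k}{\cosh v}+\tanh v\,\big(|d_k|^2+\operatorname{tr}A_k-\xi\cdot d_k\big).\tag{2}$$

For complex $|w|\le1$, the function $\mathcal E_{v+w}$ is a linear combination of $|u|^2$, $\xi(v)\cdot u$ and $\xi^\perp(v)\cdot u$. Its coefficients are analytic in $w$ and bounded uniformly in $v$. Hence, for $|w|\le1/2$,
$$|\mathcal E_{v+w}-\mathcal E_v|\le C|w|N_v,\qquad|\mathcal E_{v+w}-\mathcal E_v-w\,\partial_v\mathcal E_v|\le C|w|^2N_v,\tag{3}$$
and $N_{v+w}\le CN_v$ for real $w$. We will also use a consequence of Jensen's inequality.

**(T)** Suppose $N\ge0$, $\langle e^{cN}\rangle\le e^{C\bar M}$ and $|f|\le cN/2$. After tilting by $e^f$, we have $\langle e^{cN/2}\rangle\le e^{2C\bar M}$. In particular, the tilted $p$-th moment of $N$ is at most $C_p\bar M^p$.

*Probes.* Write $\hat d_k(\xi)=(\hat m_k(t,X+\sqrt t\,\xi)-X)/\sqrt t$. A probe at $v$ draws a standard Gaussian $z$, shared by both classes, and sets
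$$\xi_\beta=\xi\cos\beta+z\sin\beta,\qquad z_\beta=z\cos\beta-\xi\sin\beta.$$
Using two queries per class, it returns
$$\hat f_k=\frac{\xi^\perp\cdot\hat d_k(\xi)}{\cosh v}+\tanh v\Big(|\hat d_k(\xi)|^2+\frac{z_\beta\cdot\hat d_k(\xi_\beta)-z\cdot\hat d_k(\xi)}\beta\Big),\qquad\hat a_k=\tanh v\,\frac{\hat d_k(\xi_\beta)-\hat d_k(\xi)}\beta.$$
Put $G_k=\tanh(v)A_k$.

**Lemma 4.1.** *Fix classes $j,k$, a point $v$ and a probe. Outside an event of $\mathbb P_j$-probability $Q^{-40}$, the following holds. If $p^{[k]}\ge e^{-3\Lambda}p^{[j]}$ at $(t(v),y(v))$, then $\langle e^{cN_v}\rangle_k\le e^{C\bar M}$ and*
$$|\hat f_k-F_k'-(z^\top G_kz-\operatorname{tr}G_k)|+|\hat a_k-G_kz|\le Q^{-2}.$$

*Proof.* Lemma A.1 and Markov's inequality give the moment bound for both classes $j$ and $k$, even with $N=N_v+|z\cdot u|$ in place of $N_v$.

Rotation through an angle $\theta\le\beta$ tilts the posterior by $e^f$ with $|f|\le\beta N$. At $\theta=0$, the derivatives of $d_k(\xi_\theta)$ and $z_\theta\cdot d_k(\xi_\theta)$ are $A_kz$ and $z^\top A_kz-\xi\cdot d_k$. Their second derivatives are sums of posterior cumulants of order at most three, so (T) bounds them by $C\bar M^3$. By (2), the error with exact denoisers is at most $C\beta\bar M^3\le CQ^{-3}$. Likewise, the rotation changes $\log(p^{[k]}/p^{[j]})$ by at most $C\beta\bar M\le1$.

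It remains to control $\hat d_k-d_k$. Both query points have density $p_t^{[j]}$. Restricted to $\{p^{[j]}\le e^{3\Lambda+1}p^{[k]}\}$, this error has second moment at most $e^{3\Lambda+1}\varepsilon^2\le eQ^{-100}$. The same holds for the inner products with $\xi^\perp$, $z$ and $z_\beta$ that occur in the probe, because each Gaussian is independent of the query point it is paired with. By Markov's inequality, all these errors are at most $Q^{-10}$ with probability $1-CQ^{-80}$. Since $|d_k|^2\le C\bar M$, the claim follows. ∎

### 4.2. Step 2: Comparing Two Classes

Divide $[0,V]$ into blocks $[ih,(i+1)h]$. One *run* draws $\xi_1$ and $U\sim\mathrm{Unif}[0,1]$, and then proceeds in three rounds.

**Round 1 (mesh).** Make $q$ probes at each pilot point $v_i=(i+U)h\in[-1,V+1]$. Let $\bar f_{k,i}$ be the mean of the $\hat f_k$, and $\bar a_{k,i}$ the root mean square of the $|\hat a_k|$. For block $i$, class $k$ proposes
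$$\rho_{k,i}=|\bar f_{k,i+2}-\bar f_{k,i-2}|+\bar a_{k,i+2}+\bar a_{k,i-2}.$$
Discard all proposals of class $k$ if $h\sum_i\rho_{k,i}>\Gamma^2$. Let $\rho_i$ be $1/h$ plus the retained proposals for block $i$, rounded up. Cut block $i$ into $\lceil C\Lambda h\rho_i\rceil$ equal *cells*, and place the $q$-point Gauss–Legendre rule on each cell. Write $\omega_x>0$ for the weight of node $x$.

**Round 2 (allocation).** Make $q$ probes at each node $x$. Let $a_x$ be one plus the root mean square of the $|\hat a_1-\hat a_2|$. Going down from $v=V$, keep cells for as long as the cumulative sum of $\omega_xa_x$ is at most $\Gamma$.

**Round 3 (integration).** At each kept node, make $n_x=\lceil C\ell\,\Gamma\omega_xa_x/\eta^2\rceil$ fresh probes, and let $f_x$ be the mean of $\hat f_1-\hat f_2$. At cell endpoints, set $\tilde g(v)=-\sum_{x>v}\omega_xf_x$. Scan downwards until $|\tilde g|\ge\Lambda$ or the kept cells run out. Return the last value, clipped to $[-\Lambda/2,\Lambda/2]$.

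The *comparison* $\hat g_{12}$ is the median of $2q+1$ parallel runs, which are independent given $X$ and $Y$. Exchanging the classes changes its sign.

A run has at most $C\Lambda\Gamma^2$ cells, and $\sum_xn_x\le Cq\Lambda\Gamma^2+C\ell\,\Gamma^2/\eta^2$. A comparison therefore costs at most $\sqrt M\ell^C/\delta^2$ queries, whatever the oracle answers. In Steps 3 and 4 we prove the following.

**Lemma 4.2.** *Let $[g(0)]$ denote $g(0)$ clipped to $[-\Lambda/2,\Lambda/2]$. For every class $j$,*
$$\mathbb P_j\Big(p^{[1]}_{\sigma^2}(Y)\ge Q^{-4}p^{[j]}_{\sigma^2}(Y)\ \text{ and }\ |\hat g_{12}-[g(0)]|>\eta\Big)\le Q^{-10}.$$

### 4.3. Step 3: The Mesh Resolves the Log-Odds

Consider one run and condition on $U$. Let $\mathcal V$ consist of the pilot points, a grid of spacing $1/Q$ on $[-1,V+1]$, all possible nodes and cell endpoints, and the shifts of those endpoints by $\pm1/\rho_i$. Draw the Gaussian of every possible probe in advance. There are at most $Q^{10}$ such points and probes.

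We work on the event $p^{[1]}_{\sigma^2}(Y)\ge Q^{-4}p^{[j]}_{\sigma^2}(Y)$. There, an event determined by $Y$ and fresh randomness has $\mathbb P_j$-probability at most $Q^4$ times its $\mathbb P_1$-probability. Outside probability $Q^{-20}$, the following all hold.

- **(E1)** On $\mathcal V$, we have $g\ge-\Lambda/2$ and $p^{[1]}\ge e^{-\Lambda}p^{[j]}$. This is Markov's inequality for likelihood ratios.
- **(E2)** $|g(V)|\le\eta/4$. Indeed, the two densities at time $t(V)$ are within $R/\sqrt{t(V)}\le Q^{-98}$ in total variation.
- **(E3)** If $g(v)\ge\Lambda-1$ for some $v\in\mathcal V$, then $g(0)\ge\Lambda/2$. For each $v$, the contrary event has $\mathbb P_1$-probability at most $e^{\Lambda/2}\mathbb P_2(g(v)\ge\Lambda-1)\le e^{1-\Lambda/2}$.
- **(E4)** The conclusions of Lemma 4.1 hold on $\mathcal V$ for class 1, and for class 2 wherever $g\le2\Lambda$.
- **(E5)** For each group of $q$ probes and $G\in\{G_1,G_1-G_2\}$, the mean of $z^\top Gz$ is within $\|G\|_F$ of $\operatorname{tr}G$. The root mean square of $|Gz|$ is within a factor 2 of $\|G\|_F$. Both follow from (1).

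We also need two budget conditions:
$$h\sum_i\|G_1(v_i)\|_F\le\ell^CM^{1/2},\qquad\int_0^V\|G_1-G_2\|_F\mathbf 1_{\{g\le2\Lambda\}}\,dv\le\ell^CM^{1/4}.\tag{4}$$
Note that $|dt/t|=2|\tanh v|\,dv$, and that averaging over $U$ turns the sum into an integral. By Proposition 1, for $Y$ outside a set of probability $Q^{-26}$, each run satisfies (4) with conditional probability at least $3/4$. A majority of the runs then satisfy it, except with probability $Q^{-20}$. It suffices to show that a run is accurate under (E1)–(E5) and (4).

By (E4), (3) and (T), throughout $[-1,V+1]$ we have $|F_1'|\le C\bar M$ and
$$F_1''=\operatorname{Var}_1(\partial_v\mathcal E_v)+\langle\partial_v^2\mathcal E_v\rangle_1\ge-C\bar M.\tag{5}$$
So $F_1'$ has total variation at most $C\bar MV$. Together with (E5) and (4), this gives
$$h\sum_i\rho_{1,i}\le Ch\bar MV+C\ell^CM^{1/2}\le\Gamma^2,$$
provided the exponent in $\Gamma$ is large enough. The proposals of class 1 are therefore retained.

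By (5), the oscillation of $F_1'$ on $[v_{i-2},v_{i+2}]$ is at most $F_1'(v_{i+2})-F_1'(v_{i-2})+C\bar Mh$. By (E4) and (E5), this is at most $C\rho_i$. Thus, for $v$ in block $i$ and $b=1/\rho_i\le h$,
$$F_1(v\pm b)-F_1(v)\mp bF_1'(v)\le C.\tag{6}$$

**Lemma 4.3.** *Let $v$ be a cell endpoint in block $i$ with $g(v)\le2\Lambda$. Then $g$ and $G_1-G_2$ extend analytically to the disc of radius $c/(\Lambda\rho_i)$ about $v$. On that disc, $|g-g(v)|\le1$ and $\|G_1-G_2\|_F\le C\bar M$.*

*Proof.* Put $T=\partial_v\mathcal E_v-F_1'(v)$ and $\mathcal D_w=\mathcal E_{v+w}-\mathcal E_v-wF_1'(v)$. By (6), $\langle e^{\mathcal D_{\pm b}}\rangle_1\le e^C$. By (E1),
$$\langle e^{\mathcal D_{\pm b}}\rangle_2=\langle e^{\mathcal D_{\pm b}}\rangle_1\,e^{g(v)-g(v\pm b)}\le e^{C+3\Lambda}.$$
We have $|\mathcal D_w-wT|\le C|w|^2N_v$ by (3). Since $b^2\le1/\bar M$, (E4) and Jensen's inequality give $\langle e^{Cb^2N_v}\rangle_k\le C$. By Cauchy–Schwarz, $\Xi=b|T|/4+b^2N_v$ satisfies $\langle e^\Xi\rangle_k\le e^{C\Lambda}$ for $k=1,2$.

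For complex $|w|\le\theta b$ with $\theta\le1$, we have $|\mathcal D_w|\le C\theta\,\Xi$. Take $\theta=c/\Lambda$. Jensen's inequality then gives $\langle e^{2C\theta\Xi}\rangle_k\le5/4$. Hence $\langle e^{\mathcal D_w}\rangle_k$ is analytic and within $1/8$ of 1. The claim for $g$ follows from
$$g(v+w)-g(v)=\log\langle e^{\mathcal D_w}\rangle_1-\log\langle e^{\mathcal D_w}\rangle_2.$$
The claim for $G_k$ follows from $\langle|u|^2|e^{\mathcal D_w}|\rangle_k\le C\bar M$, again by Cauchy–Schwarz. ∎

The lemma does not use the pilot values of class 2, which may be meaningless.

### 4.4. Step 4: Bounding the Integration Error

Choose the constant in Round 1 so that each cell is at most a quarter as long as the radius in Lemma 4.3. Call a cell *live* if $g\le\Lambda+1$ at its upper endpoint and at all endpoints above it. On a live cell we have $g\le\Lambda+2\le2\Lambda$, so (E4) applies to both classes at its nodes.

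*All live cells are kept.* On a live cell $I$, the matrix $G_1-G_2$ is within $C\bar M2^{-q}$ of its Taylor polynomial $P$ of degree $q$. Markov's inequality for polynomials gives $|I|\sup_I\|P\|_F\le8q^2\int_I\|P\|_F$. By (E5) and (4),
$$\sum_{x\text{ live}}\omega_xa_x\le CV+Cq^2\int_0^V\|G_1-G_2\|_F\mathbf 1_{\{g\le2\Lambda\}}\,dv\le\Gamma.$$

*The estimate is accurate on live cells.* Let $v$ be the lower endpoint of a live cell. The error $\tilde g(v)-g(v)$ has four sources.

1. The initial value contributes at most $\eta/4$, by (E2).
2. Quadrature contributes at most $C2^{-q}$ per cell. This follows from Lemma 4.3, since the rule has positive weights and is exact in degree below $2q$.
3. The probe errors of Lemma 4.1 contribute at most $2VQ^{-2}$.
4. The rest is, given Rounds 1 and 2, a centred Gaussian quadratic form.

The matrix of this form is block diagonal. Since $\|G_1-G_2\|_F\le2a_x$ at live nodes, its squared Frobenius norm is at most
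$$\sum_x4\omega_x^2a_x^2/n_x\le4\eta^2/(C\ell).$$
Its operator norm is at most $\max_x2\omega_xa_x/n_x\le2\eta^2/(C\ell\,\Gamma)$. By (1), the form is at most $\eta/2$ in absolute value at all these endpoints, outside probability $Q^{-20}$. Hence $|\tilde g(v)-g(v)|\le\eta$.

By induction, the scan enters only live cells. By (E1), it cannot stop with $\tilde g\le-\Lambda$. If it stops with $\tilde g\ge\Lambda$, then (E3) shows that its output equals $[g(0)]$. Otherwise it reaches $v=0$ with error at most $\eta$. This proves Lemma 4.2.

### 4.5. Step 5: Final Bound

Discard the classes with $\pi_k<Q^{-3}$. Their total prior mass, which equals their expected posterior mass, is at most $KQ^{-3}$. Run a knockout tournament on the others, in which $k$ beats $l$ if $\hat g_{kl}+\log(\pi_k/\pi_l)\ge0$, with ties broken arbitrarily. Compare the winner $\star$ with every remaining class, and output
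$$\hat W^{[l]}\propto\pi_l\,e^{-\hat g_{\star l}},\qquad\hat g_{\star\star}=0.$$
This takes at most $2K$ comparisons and the stated number of rounds.

Outside probability $KQ^{-3}+K^2Q^{-10}$, the true class is retained and the event of Lemma 4.2 occurs for no ordered pair. Put $w_k=\pi_kp^{[k]}_{\sigma^2}(Y)$, and follow the branch of the tournament that starts at the largest retained value $w_{\max}$.

We claim that the class $k$ which emerges from $r$ matches on this branch has $w_k\ge e^{-r\eta}w_{\max}$. This bound implies $w_k\ge w_{\max}/K$, and so $p^{[k]}_{\sigma^2}(Y)\ge Q^{-4}p^{[J]}_{\sigma^2}(Y)$. Its next comparison is therefore accurate, which proves the claim by induction.

In particular, all comparisons with $\star$ are accurate, and $\log(p^{[\star]}/p^{[l]})\ge-4\ell$ at $Y$ for every retained $l$. Classes for which this log-ratio exceeds $\Lambda/2$ have total weight at most $Q^{-40}$ in both $W$ and $\hat W$. All other unnormalised weights are correct within a factor $e^{\pm\eta}$. Consequently,
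$$\mathbb E\|\hat W-W\|_1\le e^{2\eta}-1+CKQ^{-3}\le\delta.\qquad∎$$

## 5. Proof of Theorem 2

Let $\zeta=(\varepsilon/(KM))^C$, with $C$ large. We construct random instances on a hypercube of dimension at most $M$, and pad with zero coordinates.

### 5.1. Step 1: A Coupled Random Code

Let $n=\lfloor\sqrt{M/200}\rfloor$ and $L=25n$. A latent variable $\omega$ consists of the following independent choices.

- Each pair $\{i,j\}\subset[n]$ has a uniform bit $e_{ij}$.
- Each block $i\in[n]$ is *off* with probability $1/2$. Otherwise it is *on*, with a uniform rate $r_i\in\{L+1,\dots,2L\}$ and a uniform index $u_i\in[2^{r_i}]$.

The *word* of an on block is $\omega_i=(r_i,u_i,(e_{ij})_{j\ne i})$. A word $a$ of rate $r$ has probability $\varpi(a)=2^{-r-n}/L$. A family of words $a_S=(a_i)_{i\in S}$ is *consistent* if its shared bits agree. In that case,
$$\mathbb P(\omega_S=a_S)=2^{\binom{|S|}2}\prod_{i\in S}\varpi(a_i).\tag{7}$$

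Draw a codebook of independent uniform vectors $c_i(a)\in\{\pm1\}^{8L}$. Under the *base law*, $X=(X_1,\dots,X_n)$ has $X_i=c_i(\omega_i)$ if block $i$ is on, and $X_i$ uniform if it is off.

Fix the codebook and a point $(t,y)$. Let $\nu$ be the base posterior of $(\omega,X)$ given $Y_t=y$, and put $w_i(a)=\nu(\omega_i=a)$. Call the word $a$ of block $i$ *hidden* if $w_i(a)\le\zeta$, *settled* if $w_i(a)\ge1-\zeta$, and *visible* otherwise.

### 5.2. Step 2: Few Words of a Data Point Are Visible

**Lemma 5.1.** *Fix $t>0$, and draw the codebook and then $Y_t$ from the base law. With probability at least $1-\zeta$, every consistent family of visible words has at most $m=\lceil C\ell_0^2\rceil$ members.*

*Proof.* Write $y=Y_t$. Let $\Lambda_i(a)=\phi_t(y_i-c_i(a))/p_0(y_i)$, where $p_0$ is the density of a uniform vector plus noise, and set $\Lambda_i=1$ for an off block. Averaged over codebooks, $(X,y)$ is independent of $\omega$. Given $(\omega,y)$, the codebook has density $\prod_i\Lambda_i(\omega_i)$ with respect to the uniform law. Call $a\ne\omega_i$ a *wrong* word. Given $(\omega,X,y)$, the variables $\Lambda_i(a)$ of wrong words are independent with mean 1.

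For a consistent family and a real $\theta$, define
$$E_i(a)=\log_2\big(\varpi(a)\Lambda_i(a)\big),\qquad\Phi_\theta(a_S)=\sum_{i\in S}(E_i(a_i)-\theta)+\binom{|S|}2.$$
By (7), $2^{\Phi_0(a_S)}=\mathbb P(\omega_S=a_S)\prod_{i\in S}\Lambda_i(a_i)$. For a set $S$ of on blocks, abbreviate $\Phi_\theta(S)=\Phi_\theta(\omega_S)$. This set function is supermodular, so it has a unique largest maximiser.

Let $\lambda_0=\lceil C\log_2(n/\zeta)\rceil$ and $\lambda=6\lambda_0^2$. Write $S^-(\omega)$ and $S^+(\omega)$ for the largest maximisers of $\Phi_\lambda$ and $\Phi_{-\lambda}$.

*(a) The maximisers are stable.* Call $\omega$ *sparse* if every interval of length $l$ contains at most $l/4+\lambda_0$ of the values $E_i(\omega_i)$. Given $(X,y)$, these values are independent, and each lies in such an interval with probability at most $(l+1)/(2L)$. Sparsity therefore fails with probability at most
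$$\sum_{r>\lambda_0}n\binom n{r-1}\Big(\frac{4r+1}{2L}\Big)^{r-1}\le4n2^{-\lambda_0}.$$

Suppose that $\omega$ is sparse and $S$ maximises $\Phi_\theta$. The numbers $x_i=E_i(\omega_i)-\theta+|S|-\frac12$ are positive on $S$ and negative at the other on blocks. For any set $A$ of on blocks,
$$\Phi_\theta(A)-\Phi_\theta(S)=-\sum_{i\in A\triangle S}|x_i|+\tfrac12(|A|-|S|)^2.$$
By sparsity, the $j$-th smallest $|x_i|$ is at least $2(j-\lambda_0)$. With $r=|A\triangle S|$, we obtain $\Phi_\theta(A)-\Phi_\theta(S)\le2\lambda_0r-r^2/2$. This has two consequences:
$$\sum_A2^{\Phi_\lambda(A)}\le2^{5\lambda_0^2+\Phi_\lambda(S^-)},\qquad|S^+\triangle S^-|\le8\lambda.\tag{8}$$
For the first, there are at most $n^r\le2^{\lambda_0r}$ sets at distance $r$. For the second, use $0\le\Phi_{-\lambda}(S^+)-\Phi_{-\lambda}(S^-)\le2(\lambda_0+\lambda)r-r^2/2$.

*(b) Words in $S^-$ are decoded.* Define the *core* to be a largest maximiser of $\Phi_\lambda$ over all consistent families. It depends only on the codebook and $y$.

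Condition on $(\omega,X,y)$ with $\omega$ sparse. Consider the families that agree with $\omega$ on $A$ and are wrong on a non-empty set $T$. Their sum of $2^{\Phi_\lambda}$ has expectation at most $2^{\Phi_\lambda(A)-\lambda|T|}$. Summing over $A$ and $T$ and using (8) gives at most $2n2^{-\lambda_0^2}2^{\Phi_\lambda(S^-)}$. By Markov's inequality, the core equals $\omega_{S^-}$ except with probability $2n2^{-\lambda_0^2}$.

*(c) Words outside $S^+$ are hidden.* By supermodularity, $\{S^+=S\}=\mathcal M_S\cap\mathcal N_S$, where:

- $\mathcal M_S$ says that the blocks of $S$ are on and $S$ maximises $\Phi_{-\lambda}$ among its subsets;
- $\mathcal N_S$ says that $\Phi_0(S\cup T)-\Phi_0(S)<-\lambda|T|$ for every non-empty set $T\subset S^c$ of on blocks.

The event $\mathcal N_S$ involves only the values $E_j(\omega_j)$ with $j\notin S$. Fix $i\notin S$. Condition on $y$, $\omega_S$ and the codebooks of $S$, such that $\mathcal M_S$ holds. Let $\alpha$ be the conditional probability of $\mathcal N_S$.

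Let $\mathbb E_0$ average over uniform codebooks outside $S$, and let $\mathbb E_\omega$ average over the prior of $\omega$ given $\omega_S$. Put
$$Z(a)=\mathbb E_\omega\Big[\mathbf 1_{\mathcal N_S}\mathbf 1_{\{\omega_i=a\}}\prod_{j\notin S}\Lambda_j(\omega_j)\Big].$$
At most $1/\zeta$ words of block $i$ are not hidden. The conditional probability that $\mathcal N_S$ holds and $\omega_i$ is one of them is therefore
$$\mathbb E_0\sum_{a\text{ not hidden}}Z(a)\le\zeta^{-1/2}\Big(\mathbb E_0\sum_aZ(a)^2\Big)^{1/2}.\tag{9}$$

Expand the square using two copies $\omega,\omega'$. Let $T\ni i$ be the set of blocks outside $S$ where they have the same word. Fix $\omega$ and its codewords so that $\mathcal N_S$ holds. For $\omega'$, keep only the conditions of $\mathcal N_S$ that involve sets disjoint from $T$.

Off $T$, the codewords of $\omega'$ are independent of those of $\omega$, and the factors $\Lambda_j(\omega_j')$ give them the law of true codewords. The retained conditions then have probability at most $2^{|T|}\alpha$, because they imply $\mathcal N_S$ when all blocks of $T$ are off. Their probability given $\omega'$ depends only on the on/off states and rates outside $S\cup T$, which are independent of $\omega_T'$. The blocks in $T$ contribute
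$$\mathbb P(\omega_T'=\omega_T\mid\omega)\prod_{j\in T}\Lambda_j(\omega_j)=2^{\Phi_0(S\cup T)-\Phi_0(S)}\le2^{-\lambda|T|}.$$
Averaging over $\omega$ gives a further factor $\alpha$. Hence
$$\mathbb E_0\sum_aZ(a)^2\le\alpha^2\sum_{T\ni i}2^{(1-\lambda)|T|}\le4\alpha^22^{-\lambda}.$$
Now sum (9) over $S$ and $i$. Except with probability $2n\zeta^{-1/2}2^{-\lambda/2}$, every word of $\omega$ outside $S^+$ is hidden.

*(d) Counting.* Given the codebook and $y$, call a latent value *good* if it is sparse and satisfies the conclusions of (b) and (c). The true $\omega$ is good with probability at least $1-\zeta^3$. So, with probability at least $1-2\zeta^2$, it is good and $\nu(\text{not good})<\zeta$. Work on this event, and let $s$ be the size of the core.

The words of the core are settled, so no visible word lies in a core block. A visible word $a$ of block $i$ occurs in some good $\omega'$, and then $i\in S^+(\omega')$. It follows that $a$ is consistent with the core. Removing $i$ from $S^+(\omega')$ does not increase $\Phi_{-\lambda}$, so (8) gives
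$$E_i(a)\ge-\lambda-|S^+(\omega')|\ge-s-9\lambda.\tag{10}$$

By (8), at most $8\lambda$ words of $\omega$ are visible. To count wrong words, condition only on $(\omega,X,y)$ and take $s=|S^-(\omega)|$. A wrong word satisfies (10) with probability at most $\varpi(a)2^{s+9\lambda}$. Fix a set $T$ of $r$ blocks outside $S^-$. By (7), the sum of $\prod_{i\in T}\varpi(a_i)$ over families $a_T$ that extend $\omega_{S^-}$ consistently is at most $2^{-sr-\binom r2}$.

The expected number of such families of $r$ wrong words satisfying (10) is thus at most $n^r2^{9\lambda r-\binom r2}$. For $r=22\lambda$, this is at most $2^{-r}$. The lemma follows, since $30\lambda\le C\ell_0^2$. ∎

### 5.3. Step 3: The Classes and the Oracle

For class $k$, give each word a random weight $\theta_k(i,a)\ge0$. For fixed $k$, the weights are independent of one another and of the codebook. They have mean 1 and second moment at most $\kappa$, where $\kappa^n\le K^C$. Steps 4 and 5 specify them.

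Put $\Theta_k(\omega)=\prod_{i\text{ on}}\theta_k(i,\omega_i)$, and let $Z_k$ be its mean under the base law. Define $\mu_k$ by reweighting the base law by $\Theta_k/Z_k$. We have $\operatorname{Var}Z_k\le\kappa^nn2^{-L}\le2^{-L/2}$. So, outside probability $0.001$, every $Z_k$ is within $0.001$ of 1.

The support has at most $2^M$ points and $\kappa_k(x)\ge\mu_k(\{x\})$, so Assumption 1 holds. Let $\Theta_k^{\rm vis}$ be the product over the visible words of $\omega$ only, and set
$$\hat m_k(t,y)=\nu(X\Theta_k^{\rm vis})/\nu(\Theta_k^{\rm vis}).\tag{11}$$
The oracle returns 0 instead if the denominator vanishes, or if the conclusion of Lemma 5.1 fails at $(t,y)$.

**Lemma 5.2.** *After a modification in $t$ described below, this oracle satisfies Assumption 2 with probability at least $0.99$.*

*Proof.* Fix $k$, the codebook and a point $(t,y)$ at which the conclusion of Lemma 5.1 holds. Factor $\Theta=\Theta^{\rm vis}\Theta^{\rm set}\Theta^{\rm hid}$ according to the three types of word. Let $\theta_0$ be the product of the weights of all settled words. Since $\nu((X-\hat m)\Theta^{\rm vis})=0$,
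$$\nu(\Theta)(m_k-\hat m)=\nu\big((X-\hat m)\Theta^{\rm vis}(\Theta^{\rm set}-\theta_0)\big)+\nu\big((X-\hat m)\Theta^{\rm vis}\Theta^{\rm set}(\Theta^{\rm hid}-1)\big).$$
Average over the weights, using $|X-\hat m|\le2\sqrt M$. The first term has mean norm at most $4\sqrt Mn\zeta$, because $\omega$ misses a settled word with $\nu$-probability at most $n\zeta$.

In the squared norm of the second term, two posterior draws contribute only if they share a hidden word. This has probability at most $n\zeta$, so the second moment is at most $4M\kappa^nn\zeta$.

The density of $p_t^{[k]}$ relative to the base law is $\nu(\Theta)/Z_k$. Together with Lemma 5.1, this bounds the instance average of $Z_k\mathbb E_k|\hat m_k-m_k|^2$ by $CM(\kappa^nn\zeta)^{1/2}$.

To cover every $t$, return 0 when $t\ge M/\varepsilon^2$, and the nearest hypercube vertex when $1/t\ge C\log(M/\varepsilon)$. Both answers meet Assumption 2. In between, round $t$ to a geometric grid of ratio $1+(\varepsilon/M)^C$.

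The excess loss equals $\mathbb E_k|\hat m_k-X|^2-\inf_f\mathbb E_k|f(Y_t)-X|^2$. Rounding $t$ to $t'$ changes the law of $(X,Y_t)$, restricted to the hypercube coordinates, by at most $C\sqrt M|t/t'-1|$ in total variation. It therefore changes the excess loss by at most $CM^{3/2}|t/t'-1|$. Markov's inequality and a union bound over the grid and the classes finish the proof, once the exponent in $\zeta$ is large enough. ∎

Up to total variation $0.003$, we may replace every $Z_k$ by 1 in the joint law of the instance and the test point. The codebook, $\omega$ and $X$ then follow the base law, independently of $J$. The law of the weights is reweighted by $\Theta_J(\omega)$.

Each block has at most $2^{3L}$ words. Outside probability $n2^{-L}+Me^{-M/2}$, the signs of $Y$ therefore determine all the words of $\omega$.

### 5.4. Step 4: Adaptive Algorithms

Take $\theta_k(i,a)=1+\gamma b_k(i,a)$, with independent uniform signs $b_k(i,a)$ and $\gamma^2=C(\log K)/n\le1/4$. Call the signs $b_k(i,\omega_i)$ *row $k$*. The entries of row $J$ have mean $\gamma$, and all other signs remain uniform.

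By Hoeffding's inequality, the row with the largest sum identifies $J$ except with probability $Ke^{-\gamma^2n/32}+e^{-n/8}$. When all $Z_k\ge0.999$, restoring the normalisers multiplies this bound by at most 2. So with probability at least $0.97$, the instance satisfies Assumptions 1 and 2 and has $\mathcal R_\sigma\le0.01$. The algorithm must then succeed with probability at least $0.64$ on average.

Reveal to it the codebook, $\omega$, and all signs outside the rows. By construction of the oracle, a query to class $k$ can be answered by reading at most $m$ entries of row $k$. The positions of these entries depend only on the query and the revealed information.

Let $P_k$ be the law of the transcript given $J=k$, and $P_0$ its law when all signs are uniform. Let $N_k$ be the expected number of entries of row $k$ read under $P_0$. The chain rule gives $\mathrm{KL}(P_0\|P_k)\le\gamma^2N_k$, and $\sum_kN_k\le mN$. As in Auer et al. (2002), the Pinsker and Jensen inequalities yield
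$$0.64\le\frac1K+\sqrt{\frac{\gamma^2mN}{2K}}.$$
Hence $N\ge cKn/(m\log K)\ge cK\sqrt M/\ell_0^3$, which proves (i).

### 5.5. Step 5: Non-Adaptive Algorithms

Now use a single block that is always on, with $L=\lfloor M/8\rfloor$, so that $\varpi(a)=2^{-r}/L$. Give each word an independent uniform label $b(a)\in[K]$, and take $\theta_k(a)=K\mathbf 1_{\{b(a)=k\}}$. The conclusion of Lemma 5.1 is trivial, and Step 3 applies. Since $b(\omega)=J$, the algorithm must again succeed with probability at least $0.64$ on average.

Generate the codebook by drawing $X$, $\omega$ and a codebook $c^\circ$ independently, and then writing $X$ into position $\omega$. The queries are independent of $(\omega,c^\circ)$. For a query at $(t,y)$, after rounding $t$, put $\Sigma=\sum_a\varpi(a)\phi_t(y-c^\circ(a))$.

Position $\omega$ contributes more than half of $\Sigma$ with probability at most $2^{-L}$. Otherwise, the posterior odds of $\omega$ are within a factor 2 of $2^{-r}\phi_t(y-X)/(L\Sigma)$, where $r$ is its rate. Only $O(\ell_0)$ values of $r$ make $\omega$ visible. Each query therefore sees $\omega$ with probability at most $C\ell_0/M$.

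Let $\mathcal K$ be the set of classes queried at a point where $\omega$ is visible. This set is independent of $J$, and $\mathbb E|\mathcal K|\le CN\ell_0/M$. If $J\notin\mathcal K$, the answers equal those obtained by setting every $\theta_k(\omega)$ to zero, which do not depend on $J$. Thus
$$0.64\le\frac1K+\frac{CN\ell_0}{KM},$$
which proves (ii). ∎

## 6. Conclusion and Discussion

Up to logarithmic factors, extracting the Bayes classifier from accurate class-conditional scores takes $K\sqrt M$ evaluations in the worst case, or $KM$ if the queries are fixed in advance. Adaptivity to intrinsic dimension thus holds for classification, for arbitrary classes and without any score guarantee away from each class.

Some questions remain. We have not optimised the logarithmic factors, and we do not show that the dependence on $\delta$ is sharp. Theorem 1 needs polynomially small score error, whereas Proposition 2 needs only $\varepsilon\le c\delta/\sqrt\ell$. The trade-off between these regimes is open. Finally, our hard classes are highly multimodal. Gaussian or log-concave classes may need far fewer evaluations.

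## Appendix

## A. Posterior Moment Bounds

**Lemma A.1.** *Let Assumption 1 hold and let $t\ge\sigma^2$. Take $X\sim\mu_j$ and $y=X+\sqrt t\,\xi$. Draw $X'$ from the class-$k$ posterior at $(t,y)$, and put $u=(X'-X)/\sqrt t$. For independent standard Gaussians $z,z'$ and any $a\ge0$,*
$$\mathbb E\Big[e^{c(|u|^2+|\xi\cdot u|+|z\cdot u|+|z'\cdot u|)}\,;\ p_t^{[k]}(y)\ge e^{-a}p_t^{[j]}(y)\Big]\le e^{CM+a}.$$
*Moreover, the mutual information between $X$ and $y$ is at most $2M+1$.*

*Proof.* First take $j=k$ and drop the index. Let $\imath=\log(\phi_t(y-X)/p_t(y))$, and let $\imath'$ be the same quantity for $X'$. These two variables have the same law.

Let $\bar u$ be the mean of $(x'-X)/\sqrt t$ under the probability measure $e^{-|x'-X|^2/\sigma^2}\mu(dx')/\kappa(X)$. Since $t\ge\sigma^2$, Jensen's inequality gives
$$e^{-\imath}\ge\kappa(X)\,e^{\xi\cdot\bar u+|\bar u|^2/2}\ge\kappa(X)\,e^{-G^2/2},$$
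where $G$ is the component of $\xi$ along $\bar u$. Hence $\mathbb Ee^{\imath/2}\le\sqrt2e^M$, and so $\mathbb E\imath\le2M+1$.

The identity $\int\sqrt{\phi_t(y-x)\phi_t(y-x')}\,dy=e^{-|x-x'|^2/(8t)}$ gives $\mathbb Ee^{|u|^2/8-\imath/2-\imath'/2}=1$. By Hölder's inequality, $\mathbb Ee^{|u|^2/24}\le e^{CM}$. This also controls $z\cdot u$ and $z'\cdot u$. For the remaining term, use $\xi\cdot u=|u|^2/2+\imath'-\imath$ and $\mathbb Ee^{-\imath}=1$.

For general $j$ and $k$, apply this case to $(\mu_j+\mu_k)/2$, which satisfies Assumption 1 with $M+1$. On the stated event, the law of $(X,y,X')$ has density at most $4e^a$ with respect to the corresponding law for that mixture. ∎

## B. Proofs for the Curvature Bound

### B.1. Proof of Lemma 3.1

It suffices to bound $\operatorname{tr}P(S_1-S_2)$ for $P\succeq0$ with $\|P\|_F\le1$. Put $\rho=1+\|S_1\|_F+\|S_2\|_F$. For $U\sim\nu_k$, define
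$$U_j=U+B_{2^j},\qquad T=U^\top PU,\qquad T_j=U_j^\top PU_j-2^j\operatorname{tr}P.$$
Then $(T_j)$ is a martingale with mean $\mathbb ET=\operatorname{tr}PS_k\le\rho$. Since $|PU|^2\le T$, we have $|T_j|\le2T+2^j\Xi_j$, where $\Xi_j\ge0$ has uniformly exponential tails by (1).

Choose $\lambda=Cj_*$ so that $\mathbb E(\Xi_j-\lambda/2)_+\le4^{-j_*}$. Let $\chi_j$ be $T_j$ clipped to $[-\lambda2^j,\lambda2^j]$, and set $r_j=T_j-\chi_j$. Then
$$|r_j|\le(2T-\lambda2^{j-1})_++2^j(\Xi_j-\lambda/2)_+.$$
Hence $\mathbb E|r_j|\le3\rho$ for $j\le j_*$, and $\mathbb E|r_{j_*}|\le C2^{-j_*}(1+m_4)$.

Define
$$f_j(U_j)=\mathbb E[\chi_{j+1}\mid U_j]-\chi_j=r_j-\mathbb E[r_{j+1}\mid U_j].$$
The function $f_j$ is the same for $k=1$ and $k=2$. Its first form gives $|f_j|\le3\lambda2^j$, and its second gives $\mathbb E|f_j|\le6\rho$. Thus $\mathbb Ef_j^2\le C\lambda2^j\rho$ under both laws. By Cauchy–Schwarz, its two means differ by at most $C(\lambda2^j\rho)^{1/2}H_j$.

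The two means of $\chi_0$ differ by at most $2\lambda H_0$. The lemma now follows from
$$\operatorname{tr}PS_k=\mathbb E\chi_0+\sum_{j<j_*}\mathbb Ef_j+\mathbb Er_{j_*}.\qquad∎$$

### B.2. Proof of Proposition 1

We use the time $s=1/t$ and the filtration of $sY_{1/s}$, which is $sX$ plus a Brownian motion. Put $\Delta=\sqrt s\,|m_1-m_2|$. We need two standard filtering identities.

- Under $\mathbb P_k$, the denoiser $m_k$ is a martingale with $d[m_k]=\|A_k\|_F^2\,ds/s^2$.
- Under $\mathbb P_1$, the likelihood ratio $e^{-g}$ is a continuous martingale started at 1, with $d[g]=\Delta^2\,ds/s$.

Write $\int^*$ for integration against $dt/t$ over $\{t\in\mathcal I:g\le2\Lambda\}$. *With high probability* means with probability at least $1-Q^{-a}$ for any fixed $a$, with constants depending on $a$.

*Size of each Jacobian.* For $p\ge2$, Burkholder's (1988) inequality states that $\|[\mathsf m]^{1/2}\|_p\le(p-1)\|\mathsf m\|_p$ for Hilbert-valued martingales started at zero. Apply it under $\mathbb P_k$ on $[s,2s]$. By Lemma A.1, the increment of $m_k$ has $L^p$ norm at most $C\sqrt{(M+p)/s}$. Take $p=C\ell$ and sum over $O(\ell)$ dyadic intervals. By Cauchy–Schwarz, with high $\mathbb P_k$-probability,
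$$\int_{\mathcal I}\|A_k\|_F\,dt/t\le\ell^C\sqrt M.\tag{12}$$

*Transfer to class 1.* Let $\varsigma$ be the first $s$ at which $g=\Lambda':=2\Lambda+a\ell$. By the maximal inequality for $e^{-g}$, with high $\mathbb P_1$-probability $g$ never returns to $2\Lambda$ after $\varsigma$.

Up to $\varsigma$, we have $d\mathbb P_1/d\mathbb P_2\le e^{\Lambda'}$. So (12) for $k=2$, with a larger exponent and stopped at $\varsigma$, transfers to $\mathbb P_1$. Also, $e^{-g/2+[g]/8}$ is a $\mathbb P_1$-supermartingale, so $[g]_\varsigma\le C\ell$ with high probability. Altogether, with high $\mathbb P_1$-probability,
$$\int^*\rho\le\ell^C\sqrt M,\qquad\text{where }\rho=1+\|A_1\|_F+\|A_2\|_F+\Delta^2.\tag{13}$$

*Accumulated evidence.* Let $\nu_k$ be the class-$k$ posterior law of $\sqrt s\,(X-(m_1+m_2)/2)$. Its second moment matrices satisfy $S_1-S_2=A_1-A_2$ and $1+\|S_1\|_F+\|S_2\|_F\le\rho$. The distance $H_j$ of Lemma 3.1 is the Hellinger distance between the two predictive laws of the observation at time $s(1+2^{-j})$.

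We use the Hellinger martingale (Jacod and Shiryaev, 2003, Chapter IV). On a geometric grid $(s_i)$ of ratio $1+2^{-j}$, the sequence
$$e^{-g(s_i)/2}\prod_{i'<i}\big(1-H_j^2(s_{i'})/2\big)^{-1}$$
is a $\mathbb P_1$-martingale with mean at most 1. With probability at least $1-e^{-x}$, it stays below $e^x$. Evaluating it at the last grid point with $g\le2\Lambda$ then gives
$$\sum_iH_j^2(s_i)\mathbf 1_{\{g(s_i)\le2\Lambda\}}\le2\Lambda+2+2x.$$
This sum therefore has $L^p$ norm at most $C(\Lambda+p)$. Average over shifts of the grid and take $p=C\ell$. With high probability,
$$\int^*2^jH_j^2\le C\ell.\tag{14}$$

*Conclusion.* By Lemma A.1, the fourth moments of $\nu_1,\nu_2$ satisfy $\mathbb E_1\int^*(1+m_4)\le Q^C$. Apply Lemma 3.1 with $j_*=\lceil C\ell\rceil$. By Cauchy–Schwarz, (13) and (14), with high probability,
$$\int^*\|A_1-A_2\|_F\le Cj_*\sum_{j\le j_*}\Big(\int^*\rho\Big)^{1/2}\Big(\int^*2^jH_j^2\Big)^{1/2}+1\le\ell^CM^{1/4}.$$

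By Lemma A.1, both integrals in the proposition have second moment at most $Q^C$, with $C$ independent of $a$. For large $a$, their expectations on the exceptional events are therefore at most $Q^{-31}$. Markov's inequality, applied to the conditional expectations given $Y_{\sigma^2}$, completes the proof. ∎

## C. Proof of Proposition 2

Let $\tau=\delta^2/(18M)$. Choose a grid $s_i=s_0(1+\tau)^i$ with $s_n=\sigma^{-2}$, $s_0R^2\le\delta^2/3$ and $n\le C\ell/\tau$. Given $X$, simulate $Z_i=s_iY_{1/s_i}$, and query every class at each of these points.

Let $\mathbb Q_k$ be the law of the chain that starts from $\mathcal N(0,s_0I_D)$ and has increments $\mathcal N\big(\tau s_i\,\hat m_k(1/s_i,Z_i/s_i),\,\tau s_iI_D\big)$. Output $\hat W^{[k]}$ proportional to $\pi_k$ times the $\mathbb Q_k$-density of the simulated path.

The true posterior given the path is $W$. By the chain rule,
$$\mathbb E\,\mathrm{KL}(W\|\hat W)\le\sum_k\pi_k\,\mathrm{KL}(\mathbb P_k\|\mathbb Q_k).$$
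Let $e(s)=\mathbb E_k|X-m_k(1/s,Y_{1/s})|^2$, which is non-increasing. The mutual information between $X$ and the path is $I=\frac12\int_0^{s_n}e(s)\,ds$ (Guo et al., 2005), and $I\le2M+1$ by Lemma A.1. Conditioning on $X$ gives
$$\mathrm{KL}(\mathbb P_k\|\mathbb Q_k)\le\frac{s_0R^2}2+\frac12\sum_{i<n}\tau\big(s_ie(s_i)+\varepsilon^2\big)-I\le\frac{s_0R^2}2+\tau I+\frac{n\tau\varepsilon^2}2\le\frac{\delta^2}2.$$
The middle step uses $\tau s_ie(s_i)\le(1+\tau)\int_{s_i/(1+\tau)}^{s_i}e(s)\,ds$. Pinsker's inequality gives $\mathbb E\|\hat W-W\|_1\le\delta$. ∎
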